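# Collective Robustness from Weight Sharing: A Logarithmic Gain and Its Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective certificate bounds how many predictions one perturbed input can change. For randomly smoothed models, the certificate of Schuchardt et al. (2021) is tight given the receptive fields and prediction probabilities. Its worst case uses a different function at each node, whereas convolutional and message-passing networks use the same function everywhere. We ask what this weight sharing is worth. For $N$ moderately confident predictions with receptive fields of $w$ nodes, locality certifies budgets of order $N/w$. We give a polynomial-time certificate that is sound on every input. On i.i.d. attributes, it certifies budgets of order $N\ln w/w$ for *every* weight-sharing network on a grid or a regular graph of large girth. The result is asymptotically exact on grids: in the worst case, $\beta N\ln w/w$ bit flips change a fraction $\min\{1,\beta/c^*\}$ of the predictions, for an explicit constant $c^*$. The gain disappears without sharing, or if the network can memorize about $N/w$ bits of its input.

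## 1 Introduction

Node classifiers and segmentation models make many predictions from one input, so an adversary has to attack them all with one perturbation. Schuchardt et al. (2021) turned this observation into a certificate by charging each prediction only for the perturbations in its receptive field. With sparse randomized smoothing (Bojchevski et al., 2020) as the base certificate, they proved that receptive fields and prediction probabilities permit no better guarantee.

Later work adapts the noise to each output (Schuchardt et al., 2023a), covers node injection (Lai et al., 2024), or accounts for intercepted messages (Scholten et al., 2022). Single predictions have been certified using gradients (Mohapatra et al., 2020) and invariances (Schuchardt & Günnemann, 2022). Schuchardt et al. (2023b) show that smoothing can preserve equivariance, and use this to certify robustness up to a group action. To our knowledge, no certificate exploits the restriction that weight sharing places on *simultaneous* attacks.

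Sharing need not help any single prediction. If every node copies one of its own bits, then under symmetric noise one flip changes any chosen prediction. An efficient collective attack needs more: about $w$ predictions must react to the same few bits. Each sees these bits at a different position in its receptive field. A shared function therefore has to *find* them in the noisy input, and the adversary has to pay to make them recognizable. We show that the price is $(c^*+o(1))\ln w$ flips.

Our analysis follows the hypercontractive method of Kahn et al. (1988) and Friedgut (1998), which Friedgut & Kalai (1996) combined with symmetry. Their theorems concern random inputs or coalitions fixed in advance, while our adversary chooses its bits after seeing the input. To obtain the exact constant we prove a hypercontractive inequality that includes the cost of these flips. It builds on the entropic view of Ahlswede & Gács (1976) and Nair (2014). The matching attack is a noisy version of the tribes function (Ben-Or & Linial, 1985).

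Our contributions are:

- A collective certificate that improves on the tight locality-based one by a factor of order $\ln w$ for moderately confident shared networks on random attributes (Theorem 1).
- An attack that matches it, including the constant (Theorem 2).
- The model size at which the gain is lost, up to a logarithmic factor (Proposition 1).

## 2 Preliminaries

**Data and models.** The graph is fixed and has a set $V$ of $N$ nodes with attributes $X\in\{0,1\}^{V\times[D]}$. The smoothing channel $K$ independently turns zeros into ones with probability $\theta_{\rm add}>0$ and ones into zeros with probability $\theta_{\rm del}>0$. We assume $\rho=1-\theta_{\rm add}-\theta_{\rm del}>0$. Channels act on functions by averaging: $Ku(X)$ is the mean of $u$ on a noisy copy of $X$.

Let $h_{n,y}(X)$ be the probability that a possibly randomized base classifier assigns class $y$ to node $n$. The smoothed prediction $y_n$ maximizes $Kh_{n,y}(X)$, and $p_n$ is this maximum. We treat $y_n$ and $p_n$ as known. A lower confidence bound can replace $p_n$.

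A *random input* has independent $\mathrm{Ber}(\pi)$ bits, where $0<\pi<1$. Put
$$\kappa(a)=\theta_{\rm add}+\rho a,\qquad \nu=\kappa(\pi),\qquad \pi_0=\min\{\pi,1-\pi\}.$$
A noisy random input has independent $\mathrm{Ber}(\nu)$ bits. The parameters $\pi,\theta_{\rm add},\theta_{\rm del}$ are fixed throughout.

**Collective threat model.** The adversary knows the classifier and $X$. It flips at most $r$ attribute bits, in either direction, to change as many predictions in a target set $\mathbb T\subseteq V$ as possible.

**Shared predictions.** An *architecture* consists of a set $W$ of $w$ slots, a group $\Gamma$ of permutations of $W$, and injective maps $\iota_n:W\to V$ for $n\in\mathbb T$. We require that for every node $v$ and every $\Gamma$-orbit $O$,
$$|\{n\in\mathbb T: v\in\iota_n(O)\}|\le |O|. \tag{1}$$
The receptive field of $n$ is $F_n=\iota_n(W)\times[D]$. By (1), each bit lies in at most $w$ fields. A classifier is *shared* if $h_{n,y}(X)=h_y(X\circ\iota_n)$ for a single $\Gamma$-invariant rule $h$. The rule is otherwise arbitrary. There are two main examples.

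- *Convolutions.* Here $V$ is a discrete torus, $\iota_n(j)=n+j$, and $\Gamma$ is trivial. This covers all translation-equivariant classifiers. By the *cubic architecture* we mean the case where the dimension is fixed, $\mathbb T=V$, and $W$ is a centered cube whose odd side $\ell$ divides that of the torus.
- *Message passing.* Take an $\ell$-layer network on a regular graph, and let $\mathbb T$ be the nodes whose $\ell$-hop neighborhood is a tree. Then $W$ is this rooted tree, $\Gamma$ is its automorphism group, and the orbits are its levels. Condition (1) holds because no sphere in the graph is larger than the corresponding level.

## 3 Base certificates with effective receptive fields

We first identify the bits through which a few flips could change a prediction. Nothing in this section assumes that $X$ is random or that the classifier is shared.

**Two-stage noise.** Let $K_t$ send a bit $a$ to $1$ with probability $\nu+t\rho(a-\pi)$. Then $K_1=K$, and $K_t$ is a channel for all $t$ near $1$. Let $M$ resample each bit from $\mathrm{Ber}(\pi)$ with a small probability $\zeta$. With $\tilde K=K_{1/(1-\zeta)}$ we have $K=M\tilde K$.

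Write $\partial_ju$ for the value of $u$ with bit $j$ set to one, minus its value with bit $j$ set to zero. For an even integer $Q$, define the *score*
$$\sigma_{n,y,j}(X)=M\big[(\tilde K\partial_jh_{n,y})^Q\big](X).$$
Fix an integer $k\ge1$ and a margin $\gamma>0$, and put $\tau=(\gamma/k)^Q(\zeta\pi_0)^k$. An *effective field* of $n$ is any set $E_n$ with
$$\{j\in F_n:\sigma_{n,y_n,j}(X)>\tau\}\subseteq E_n\subseteq\{j\in F_n:\sigma_{n,y_n,j}(X)>\tau/2\}. \tag{2}$$
The gap leaves room for sampling error.

**Lemma 1.** *Let $p_n>\frac12+\gamma$. If $X'$ differs from $X$ in at most $k$ bits of $F_n$ and in no bit of $E_n$, then the prediction at $n$ is unchanged.*

**Proof.** Ignore the bits outside $F_n$ and write $u=h_{n,y_n}$. Let $X''$ be within $k$ flips of $X$. Every single-bit transition probability of $M$ is at least $\zeta\pi_0$, so $M(\cdot\mid X'')\le(\zeta\pi_0)^{-k}M(\cdot\mid X)$. For $j\notin E_n$, Jensen's inequality gives
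$$|\partial_jKu(X'')|^Q=\rho^Q|M\tilde K\partial_ju(X'')|^Q\le(\zeta\pi_0)^{-k}\sigma_{n,y_n,j}(X)\le(\gamma/k)^Q.$$
Flipping the bits one at a time yields $Ku(X')\ge p_n-\gamma>\frac12$. $\square$

## 4 Collective certificate

We recall what locality alone certifies, add the effective fields, and then discuss tightness, time complexity and limitations.

**Locality alone.** Let $r_n$ be the smallest total number of flips that the certificate of Bojchevski et al. (2020) fails to cover at node $n$. If $p_n$ is bounded away from $1$, a constant number of flips in $F_n$ defeats this base certificate. In the cubic architecture, tile the torus with $N/w$ cubes and place that many flips near each center. This costs $O(N/w)$ flips and leaves only $o(N)$ predictions certified by Schuchardt et al. (2021).

**Adding effective fields.** Let $\mathbb T_\gamma=\{n\in\mathbb T:p_n>\frac12+\gamma\}$. We use a variable $b_j\in[0,1]$ for each bit and $t_n\in[0,1]$ for each $n\in\mathbb T_\gamma$, and write $b(F)=\sum_{j\in F}b_j$. Define
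$$U(r)=\max\sum_{n\in\mathbb T_\gamma}t_n\quad\text{s.t.}\quad \|b\|_1\le r,\qquad t_n\le\frac{b(F_n)}{r_n},\qquad t_n\le\frac{b(F_n)}{k+1}+b(E_n). \tag{3}$$
The first two constraints are the linear relaxation of Schuchardt et al. (2021), written for a pooled budget. The third is new. By Lemma 1, the indicators of the flipped bits and changed predictions of any attack are feasible. Hence, **for every classifier and every input, $r$ flips change at most $U(r)$ predictions in $\mathbb T_\gamma$.**

**Collective certificate for shared classifiers.** Let $\mathrm{kl}$ be the binary relative entropy, and put
$$I(a)=\mathrm{kl}(a\|\pi),\qquad J(b)=\mathrm{kl}(\kappa(b)\|\nu).$$
Call $(\alpha,s)$ with $s>0$ *admissible* if
$$\alpha J(b)\le I(a)+s|a-b|\qquad\text{for all }a,b\in[0,1]. \tag{4}$$
To read (4), think of a group of bits with a fraction $a$ of ones. Then $I(a)$ measures how rare the group is, $|a-b|$ is the cost of moving the fraction to $b$, and $J(b)$ measures how visible the result is under noise. Define
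$$c^*=\sup\{(\alpha-1)/s:(\alpha,s)\text{ admissible}\}.$$
Section 5 evaluates $c^*$ and shows that $0<c^*<\infty$.

**Theorem 1.** *For every $0<c<c^*$ there are constants $Q,\zeta,c',\varepsilon,w_0>0$ with the following property. Let $w\ge w_0$, $k=\lfloor c'\ln w\rfloor$ and $\gamma=w^{-\varepsilon}$. For every shared classifier there is a function $Z(X)$ such that*
$$U(r)\le Z(X)+\frac{rw}{c\ln w}\qquad\text{for all }X\text{ and }r.$$
*For a random input and every $\eta>0$,*
$$\mathbb EZ\le Nw^{-\varepsilon},\qquad \Pr[Z\ge(w^{-\varepsilon}+\eta)N]\le e^{-2\eta^2N/w}.$$

The constants do not depend on $N$, $D$, the number of classes or the rule. The proof is in Appendices A and B. It shows that almost all effective fields lie in copies of one set of $O(w^{1-\varepsilon})$ positions, which does not depend on the input. Sharing spreads these copies evenly over the graph.

The theorem requires only a vanishing margin. It also covers $w=N$, where there is no locality at all.

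**Tightness.** The next result concerns actual attacks, so it limits white-box certificates too. All asymptotics below are for $w\to\infty$ and $N/w\to\infty$.

**Theorem 2.** *Fix $c>c^*$ and $\beta>0$, and let $r=\beta N\ln w/w$. There is a shared two-class classifier, chosen independently of the random input, and an attack with at most $r$ flips for which the expected fraction of targets that have $p_n\ge1-o(1)$ and are changed is at least*

*(a) $\min\{1,\beta/c\}-o(1)$ in the cubic architecture, for any $D\ge1$;*

*(b) $1-e^{-\beta/c}-o(1)$ in every architecture, provided $D\ge A\ln w$ for a constant $A=A(c)$.*

The proof is in Appendix C. Letting $c\to c^*$ in both theorems determines the whole worst-case curve on grids.

**Corollary 1.** *Fix $\gamma\in(0,\frac12)$ and consider the cubic architecture with a random input. Over all shared classifiers, the supremum of the expected number of predictions in $\mathbb T_\gamma$ that $\beta N\ln w/w$ flips can change is*
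$$\big(\min\{1,\beta/c^*\}+o(1)\big)N.$$

For message passing with $\mathbb T=V$ and enough attributes, part (b) matches Theorem 1 to first order in $\beta$, and within a factor $e/(e-1)$ for all $\beta$.

**Training on the input.** Node classifiers are often trained on the graph that is later certified. By a union bound, Theorem 1 gives $Z=o(N)$ with probability $1-o(1)$ simultaneously for any fixed family of $2^{o(N/w)}$ rules. A network described by $o(N/w)$ bits may therefore be trained on $X$ in any way. Neither this restriction nor sharing can be dropped.

**Proposition 1.** *Consider the cubic architecture with a random input. For every $\eta>0$ there is a constant $m_0$ such that $m_0N/w$ flips change an expected fraction at least $1-\eta-o(1)$ of the predictions, each with $p_n\ge1-\eta$, for*

*(a) an unshared classifier with the same receptive fields, chosen independently of $X$;*

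*(b) a shared classifier that stores $O((N/w)\ln N)$ bits of $X$, provided $\ln N=o(w)$.*

The proof is in Appendix D.

**Time complexity.** To estimate a score, draw $\tilde X$ from $M(\cdot\mid X)$ and pass it through $\tilde K$ independently $Q$ times. On each copy, evaluate the indicator of class $y_n$ with bit $j$ set to one and to zero. The product of the $Q$ differences is unbiased and lies in $[-1,1]$.

By Hoeffding's inequality, $\lceil32\tau^{-2}\ln(2NwD/\delta)\rceil$ repetitions estimate all scores to within $\tau/4$ with probability at least $1-\delta$. Thresholding at $3\tau/4$ then gives (2). In Theorem 1 we have $\tau=w^{-O(1)}$. The certificate thus needs $NDw^{O(1)}\ln(2ND/\delta)$ model evaluations and one linear program.

**Limitations.** Soundness needs no assumption on the data, but our guarantee of a gain needs independent attributes and condition (1). It does not cover graphs with hubs or edge perturbations. Predictions with polynomially small $1-p_n$ already have logarithmic base radii, so the gain in order concerns less confident ones. The results are asymptotic, and $w_0$ and the degree of the polynomial may be large. We ran no experiments and claim no improvement on current benchmarks.

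## 5 Evaluating the constant

**General noise.** Let $\chi=\sup_{a\ne\pi}J(a)/I(a)$. For small $\xi>0$, the channel $K$ applies $K_{1/(1-\xi)}$ with probability $1-\xi$ and otherwise outputs an independent $\mathrm{Ber}(\nu)$ bit. Convexity and data processing give $\chi\le1-\xi<1$.

For fixed $a$, the function $b\mapsto\alpha J(b)-s|a-b|$ is convex on either side of $a$ when $\alpha\ge0$. It therefore suffices to check (4) at $b\in\{0,a,1\}$. Optimizing over $a$ gives
$$c^*=\sup_{s>0}\frac1s\left(\min\left\{\frac1\chi,\ \frac{-\ln(\pi+(1-\pi)e^{-s})}{J(1)},\ \frac{-\ln(1-\pi+\pi e^{-s})}{J(0)}\right\}-1\right). \tag{5}$$
As $s\to\infty$ the minimum tends to $1/\chi>1$, so $c^*>0$. Taking $(a,b)=(\pi,1)$ in (4) gives $c^*\le(1-\pi)/J(1)$.

**Symmetric noise.** Let $\pi=\frac12$ and $\theta_{\rm add}=\theta_{\rm del}=\theta$, and let $H$ be the binary entropy in nats. Then $\chi=\rho^2$ (Ahlswede & Gács, 1976), and $J(0)=J(1)=\ln2-H(\theta)$ is the capacity of the smoothing channel.

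Taking $(a,b)=(1-\theta,1)$ in (4) gives $c^*\le\theta/J(1)$. The choice $e^{-s}=\theta/(1-\theta)$ in (5) attains this value whenever $\rho^2\ln(2-2\theta)\le J(1)$. Since $J(1)\ge\rho^2/2$ by Pinsker's inequality,
$$c^*=\frac{\theta}{\ln2-H(\theta)}\qquad\text{for }0.18\le\theta<\tfrac12.$$
For $\theta=0.2,\ 0.3,\ 0.4$ this is about $1.04,\ 3.65,\ 19.9$. The constant can be smaller for sparse data. With $\pi=0.02$, $\theta_{\rm add}=0.002$ and $\theta_{\rm del}=0.6$, the bound above gives $c^*<0.84$.

## 6 Conclusion

Locality forces an adversary to divide its budget among receptive fields. Weight sharing also forces it to make each perturbation recognizable through the noise. On random attributes this costs $c^*\ln w$ flips per receptive field, and the cost can be certified in polynomial time. Which dependent inputs admit a similar gain remains open.

## A Hypercontractivity with a cost for flips

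**Lemma 2.** *Let $0<c'<c^*$. There are $\alpha>1$ and $s>0$ with $\alpha-1>sc'$, numbers $\xi\in(0,1)$, $p\ge2$ and $q=\alpha p$, and an even integer $Q\ge q$ with the following property. Put*
$$\zeta=e^{-sQ/q}/\pi_0,\qquad t=\frac1{(1-\zeta)(1-\xi)},\qquad L=K_t.$$
*Then $\zeta\le\xi$, $L$ is a channel, and for every $m$ and every $u:\{0,1\}^m\to[0,\infty)$,*
$$\mathbb E_\pi\big[(M[(Lu)^Q])^{q/Q}\big]\le(\mathbb E_\nu u^p)^\alpha. \tag{6}$$

Here $\mathbb E_\pi$ and $\mathbb E_\nu$ refer to product measures. Writing $\mathcal Vu=(M[(Lu)^Q])^{1/Q}$, the claim is $\|\mathcal Vu\|_q\le\|u\|_p$.

**Proof.**

*Step 1: constants.* Choose an admissible $(\alpha_0,s_0)$, and then $1<\alpha<\alpha_0$ and $s>s_0$, such that $\alpha-1>sc'$. Choose $\delta>0$ with $\alpha(1+2\delta)(1+\delta)\le\alpha_0$.

Let $\Lambda$ be the maximum of $1/(z(1-z))$ on $[\kappa(0),\kappa(1)]$, and put $C=\Lambda+\Lambda^2/(8\delta)$. For $z$ in this interval and $y\in[0,1]$,
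$$\mathrm{kl}(y\|\nu)\le(1+\delta)\,\mathrm{kl}(z\|\nu)+C(y-z)^2. \tag{7}$$
To see this, write
$$\mathrm{kl}(y\|\nu)=\mathrm{kl}(z\|\nu)+\mathrm{kl}(y\|z)+(y-z)(\operatorname{logit}z-\operatorname{logit}\nu).$$
The second term is at most $\Lambda(y-z)^2$. The third is at most
$$\Lambda|y-z||z-\nu|\le2\delta(z-\nu)^2+\Lambda^2(y-z)^2/(8\delta),$$
and Pinsker's inequality gives (7).

Take $\xi$ so small that, for all $\zeta\le\xi$, $L$ is a channel and $C(t-1)^2\le\delta$. Let $p=\max\{2,C\}$ and $S=Q/q$. We take $Q$ large at the end. Note that $S\zeta\to0$ as $Q\to\infty$.

*Step 2: the entropic form for one bit.* Let $m=1$. By continuity, assume $u>0$. The Gibbs variational principle states that
$$\ln\|g\|_{L^e(P)}=\max_{P'}\big\{\mathbb E_{P'}\ln g-\mathrm{KL}(P'\|P)/e\big\}$$
for any exponent $e>0$. Apply it with the exponents $q$, $Q$ and $1$. We obtain a Markov chain of bits $A\to B\to Y$, with means $a,b,y$, such that
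$$\ln\|\mathcal Vu\|_q=\mathbb E\ln u(Y)-I(a)/q-\mathcal D_1/Q-\mathcal D_2,$$
where
$$\mathcal D_1=\mathbb E\,\mathrm{KL}(P_{B|A}\|M(\cdot|A)),\qquad \mathcal D_2=\mathbb E\,\mathrm{KL}(P_{Y|B}\|L(\cdot|B)).$$
The same principle gives $\mathbb E\ln u(Y)\le\ln\|u\|_p+\mathrm{kl}(y\|\nu)/p$. It remains to show
$$\alpha\,\mathrm{kl}(y\|\nu)\le I(a)+\mathcal D_1/S+q\mathcal D_2. \tag{8}$$

*Step 3: the second channel.* The channel $L$ maps the mean $b$ to $y'=\nu+t(\kappa(b)-\nu)$. Data processing and Pinsker's inequality give $2(y-y')^2\le\mathcal D_2$ and $2(\kappa(b)-\nu)^2\le J(b)$. Hence
$$(y-\kappa(b))^2\le\mathcal D_2+(t-1)^2J(b).$$
By (7) and $\alpha C\le q$, we get $\alpha\,\mathrm{kl}(y\|\nu)\le\alpha(1+2\delta)J(b)+q\mathcal D_2$. So (8) follows from
$$\alpha(1+2\delta)J(b)\le I(a)+\mathcal D_1/S. \tag{9}$$

*Step 4: the first channel.* Let $a'=(1-\zeta)a+\zeta\pi$ and $\Delta=|b-a'|$. By convexity, $I(a')\le I(a)$.

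Under $M(\cdot|A)$, the variable $G=B-\mathbb E_M[B|A]$ has mean zero, absolute value at most $1$, and variance at most $\zeta$. Thus $\ln\mathbb E_M[e^{\pm\lambda G}|A]\le\zeta(e^\lambda-1-\lambda)$ for $\lambda\ge0$. In our chain $G$ has mean $b-a'$, so the variational principle gives
$$\mathcal D_1\ge\lambda\Delta-\zeta(e^\lambda-1-\lambda). \tag{10}$$

**Case 1:** $\Delta\ge1/(\pi_0S(s-s_0))$. Take $\lambda=sS$, so that $\zeta e^\lambda=1/\pi_0$. Then
$$\mathcal D_1/S\ge s\Delta-1/(\pi_0S)\ge s_0\Delta.$$
Admissibility gives $\alpha_0J(b)\le I(a')+s_0\Delta$, which implies (9).

**Case 2:** $\Delta<1/(\pi_0S(s-s_0))$. Take $\lambda=2\alpha_0CS\Delta$. This is at most $\lambda_0=2\alpha_0C/(\pi_0(s-s_0))$, which does not depend on $Q$. Since $e^\lambda-1-\lambda\le e^{\lambda_0}\lambda^2/2$, (10) gives
$$\mathcal D_1/S\ge2\alpha_0C\Delta^2\big(1-\alpha_0Ce^{\lambda_0}S\zeta\big)\ge\alpha_0C\Delta^2$$
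for large $Q$. By (7), $J(b)\le(1+\delta)J(a')+C\Delta^2$. By admissibility, $\alpha_0J(a')\le I(a')$. Together these imply (9). This proves (6) for $m=1$.

*Step 5: tensorization.* Write $x=(x_1,x')$ and let $g_{x'}(y_1)=\mathcal V[u(y_1,\cdot)](x')$. The triangle inequality in $L^Q(M(\cdot|x'))$ gives
$$\mathcal Vu(x_1,x')\le\mathcal V[g_{x'}](x_1).$$
Apply in turn the one-bit inequality, Minkowski's inequality (using $q\ge p$), and induction on $m$:
$$\|\mathcal Vu\|_q\le\big\|\|g_{x'}(y_1)\|_{p,\,y_1}\big\|_{q,\,x'}\le\big\|\|g_{x'}(y_1)\|_{q,\,x'}\big\|_{p,\,y_1}\le\|u\|_p.\qquad\square$$

## B Proof of Theorem 1

Fix $c'\in(c,c^*)$, take the constants of Lemma 2, and set
$$\varepsilon=\frac{\alpha-1-sc'}{q+\alpha+1}.$$

**Influential positions.** Let $R$ resample each bit from $\mathrm{Ber}(\nu)$ with probability $\xi$, so that $\tilde K=LR$. For $j\in W\times[D]$, define
$$u_{y,j}=|R\partial_jh_y|\in[0,1],\qquad \mathrm{Inf}_j=\sum_y\mathbb E_\nu u_{y,j}^2.$$
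Expand $h_y$ in the orthonormal basis $\prod_{j\in T}(x_j-\nu)/\sqrt{\nu(1-\nu)}$. Then
$$\sum_j\mathrm{Inf}_j=\frac1{\nu(1-\nu)}\sum_y\sum_{T\ne\emptyset}|T|(1-\xi)^{2(|T|-1)}\hat h_y(T)^2\le\frac1{\xi\nu(1-\nu)}=:B.$$
Here we used $i(1-\xi)^{i-1}\le1/\xi$ and $\sum_y\mathbb E_\nu h_y^2\le1$.

The set $\mathbb H=\{j:\mathrm{Inf}_j>w^{-1+\varepsilon}\}$ therefore has at most $Bw^{1-\varepsilon}$ elements. Let $\mathbb H_n\subseteq F_n$ be its image under $\iota_n$. Since $h$ is $\Gamma$-invariant, the slots in $\mathbb H$ for each attribute form a union of orbits. By (1), every input bit lies in at most $|\mathbb H|$ of the sets $\mathbb H_n$.

**Exceptional nodes.** Call $n$ *exceptional* if $\sigma_{n,y,j}(X)>\tau/2$ for some class $y$ and some $j\in F_n\setminus\mathbb H_n$. Let $Z(X)$ count the exceptional nodes.

Identify $F_n$ with $W\times[D]$. Since $|\tilde K\partial_jh_y|\le Lu_{y,j}$, Lemma 2 gives
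$$\mathbb E_\pi\sigma_{n,y,j}^{q/Q}\le(\mathbb E_\nu u_{y,j}^p)^\alpha\le(\mathbb E_\nu u_{y,j}^2)^\alpha.$$
Also $\tau^{q/Q}=(\gamma/k)^qe^{-sk}$. By Markov's inequality and a union bound,
$$\begin{aligned}\Pr[n\text{ exceptional}]&\le2(k/\gamma)^qe^{sk}\sum_{j\notin\mathbb H}\mathrm{Inf}_j^\alpha\\&\le2Bk^q\,w^{q\varepsilon+sc'-(1-\varepsilon)(\alpha-1)}=2Bk^qw^{-2\varepsilon}.\end{aligned}$$
For large $w$ this is at most $w^{-\varepsilon}$, which bounds $\mathbb EZ$.

For the tail we use the theorem of Gavinsky et al. (2015). If $Z$ is a sum of $m$ indicators that are functions of independent variables, and each variable affects at most $w$ of them, then $\Pr[Z\ge\mathbb EZ+x]\le e^{-2x^2/(wm)}$. Our indicator for $n$ depends only on $F_n$, so this applies with $m\le N$ and $x=\eta N$.

**The linear program.** If $n$ is not exceptional, (2) gives $E_n\subseteq\mathbb H_n$. Every feasible point of (3) therefore satisfies
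$$\sum_nt_n\le Z+\sum_n\Big(\frac{b(F_n)}{k+1}+b(\mathbb H_n)\Big)\le Z+\frac{rw}{c'\ln w}+rBw^{1-\varepsilon}.$$
For large $w$, this is at most $Z+rw/(c\ln w)$. $\square$

## C Proof of Theorem 2

**Lemma 3.** *Let $c>c^*$. There is $\varepsilon_1>0$ such that, for all large $w$, there are $m=O(\ln w)$ and sets $\mathbb A,\mathbb B\subseteq\{0,1\}^m$ with the following properties.*

1. *$\Pr_\pi[\mathbb A]\ge w^{-1+\varepsilon_1}$ and $\Pr_\nu[\mathbb B]\le w^{-1-\varepsilon_1}$.*
2. *Every string in $\mathbb A$ is within $c\ln w$ flips of a string whose noisy copy lies in $\mathbb B$ with probability $1-o(1)$.*

**Proof.** Consider the convex cone in $\mathbb R^2$ generated by the vectors
$$\big(I(a)-J(b),\ |a-b|-cJ(b)\big),\qquad a,b\in[0,1].$$
Suppose it misses the open negative quadrant. Then some nonzero $(\mu_1,\mu_2)\ge0$ has nonnegative inner product with all these vectors. Taking $a=b\ne\pi$ excludes $\mu_1=0$, and taking $a=\pi\ne b$ excludes $\mu_2=0$. With $s=\mu_2/\mu_1$, the pair $(1+cs,s)$ is then admissible. This contradicts $c>c^*$.

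Hence a finite positive combination of the vectors has both coordinates negative. After rescaling its weights $\lambda_i$,
$$\sum_i\lambda_iI(a_i)<1<\sum_i\lambda_iJ(b_i),\qquad\sum_i\lambda_i|a_i-b_i|<c.$$
Split a string into segments of lengths $m_i=\lceil\lambda_i\ln w\rceil$. Let $\mathbb A$ require exactly $\lfloor a_im_i\rfloor$ ones in each segment $i$. Let $\mathbb B$ require a fraction of ones within $\delta$ of $\kappa(b_i)$ in each segment $i$.

The probability that $m_i$ independent $\mathrm{Ber}(z)$ bits have a given attainable fraction $a$ of ones lies between $e^{-m_i\mathrm{kl}(a\|z)}/(m_i+1)$ and $e^{-m_i\mathrm{kl}(a\|z)}$. For a small constant $\delta$, this gives property 1.

For property 2, change the number of ones in segment $i$ to $\lfloor b_im_i\rfloor$. This costs at most $\sum_i(m_i|a_i-b_i|+1)\le c\ln w$ flips. The noisy fractions then converge in probability to $\kappa(b_i)$. $\square$

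We call this modification *activating* the string.

**Part (a).** A *run* consists of the first attributes of $m$ consecutive nodes along the first axis. The rule outputs $1$ if its window contains a run in $\mathbb B$, and $0$ otherwise. A window has at most $w$ runs, so $\mathbb E_\pi Kh_{n,1}\le w^{-\varepsilon_1}$. By Markov's inequality, each node predicts $0$ with $p_n\ge1-w^{-\varepsilon_1/2}$, except with probability $w^{-\varepsilon_1/2}$.

Tile the torus with $N/w$ cubes of side $\ell$. The *core* of a tile consists of the nodes within sup-distance $\ell/\ln\ell$ of its center. It contains $w^{1-o(1)}$ disjoint runs, so with probability $1-o(1)$ one of them lies in $\mathbb A$.

Choose $\min\{N/w,\lfloor r/(c\ln w)\rfloor\}$ tiles, and activate one such run in each that has one. All but $o(w)$ nodes of a tile see its whole core. In an activated tile, these nodes now predict $1$. This proves (a).

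**Part (b).** Choose $A$ so that $m\le A\ln w$. The rule outputs $1$ if the first $m$ attributes of some node in the field lie in $\mathbb B$. It is invariant under all slot permutations, and message passing computes it by max-aggregation. The clean predictions behave as in (a).

Fix $\eta\in(0,1)$. By randomly thinning the nodes whose first $m$ attributes lie in $\mathbb A$, we can select each node independently with probability $(1-\eta)\beta/(cw)$. With probability $1-o(1)$, at most $r/(c\ln w)$ nodes are selected, and in that case we activate them all. A given field contains a selected node with probability $1-e^{-(1-\eta)\beta/c}+o(1)$. Let $\eta\to0$. $\square$

## D Proof of Proposition 1

Use the tiling from Appendix C and only the first attribute.

**Part (a).** Let the *block* at $v$ be the $m_0$ consecutive nodes along the first axis starting at $v$. The *block test* accepts if their fraction of ones exceeds $(\nu+\kappa(1))/2$. For a large constant $m_0$, it accepts a noisy random block with probability at most $\eta^2/2$, and a noisy all-ones block with probability at least $3/4$.

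Node $n$ outputs the result of this test at the center of its tile, or $0$ if it does not see that whole block. By Markov's inequality, it predicts $0$ with $p_n\ge1-\eta/2$, except with probability $\eta$. Setting all central blocks to ones costs at most $m_0N/w$ flips. Afterwards all but $o(N)$ nodes predict $1$.

**Part (b).** We let a shared rule locate the centers. Let $\Omega$ be a centered cube with $A\ln N\le|\Omega|=O(\ln N)$, for a large constant $A$. Its side is $o(\ell)$. The rule stores $X$ on $z+\Omega$ for every tile center $z$.

For a noisy copy $Y$ of $X$, a center $z$ and any node $v$, put
$$T(z,v)=\sum_{j\in\Omega}(X_{z+j}-\pi)(Y_{v+j}-\nu),\qquad\mu=\rho\pi(1-\pi).$$
The mean of $T(z,v)$ is $\mu|\Omega|$ if $v=z$, and zero otherwise. It depends on at most $2|\Omega|$ independent pairs $(X_i,Y_i)$, each of which changes it by at most $2$. McDiarmid's inequality bounds the probability of a deviation of $\mu|\Omega|/4$ by $2e^{-\mu^2|\Omega|/64}\le2N^{-3}$.

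Thus, with probability at least $1-2/N$, the condition $T(z,v)\ge\mu|\Omega|/2$ holds exactly for the pairs with $v=z$. This remains true after the attack from (a). Indeed, couple the two noisy copies to agree on all unattacked bits. Then each $T(z,v)$ changes by at most $m_0=o(|\Omega|)$.

The rule searches its window for a cube $v+\Omega$ that meets this condition for some stored string. It applies the block test at the first such $v$, and outputs $0$ if there is none. This rule is translation-equivariant.

On the event above, it agrees with the classifier from (a) at all nodes that see their tile's central cube. These are all but $o(N)$ nodes. By Markov's inequality, with probability $1-o(1)$ over $X$, the smoothed probabilities of the two classifiers differ by $o(1)$ at these nodes, both before and after the attack. The claim now follows from (a). $\square$
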